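# A Short Proof of the Radius Bound on the Value of Side Information in Shortest Path Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—An agent must cross a graph with random edge weights and may consult a signal before it picks a path. Rinehart and Dahleh showed that if the agent's estimate of the weights has total variance at most $C$, then the signal saves at most $r_o^*\sqrt{C}$ on average, where $r_o^*$ is the radius of the smallest ball containing the path polytope. We prove this theorem, with the same constant and no added assumption, by one application of the Cauchy–Schwarz inequality and without lemmas. The argument also yields their sharper bound $r_o^*\sqrt{2C/\pi}$ for Gaussian weights and signals, whose published proof rests on a false lemma, and extends it from small $C$ to all $C$. Finally, we show that the lower bound in their Gaussian information optimization theorem fails as printed, and we prove a corrected version.**

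***Index Terms*—Estimation, shortest path, stochastic optimization, value of information.**

## I. Introduction

SUPPOSE that an agent must cross a graph whose edge weights are random, and that it sees a signal before committing to a path. Rinehart and Dahleh [1] limit the signal by a bound $C$ on the total variance of the agent's estimate of the weights. Their main performance bound [1, Theorem 1] states that such a signal shortens the average trip by at most $r_o^*\sqrt{C}$, where $r_o^*$ is the outer radius of the path polytope. In this paper, we obtain the bound by treating the chosen path as a random vector. The saving is at most a covariance between the path and the estimate, and their standard deviations are at most $r_o^*$ and $\sqrt{C}$.

The proof in [1] uses four preliminary results. It places the center of the outer ball in the polytope by a separating hyperplane (Proposition 6). It then projects onto a subspace and relaxes the polytope to a ball (Lemma 1), and splits the minimization in two (Propositions 7 and 8). Jensen's inequality finishes the argument. We use none of these steps.

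The shortest earlier argument that we know of is due to Aldridge [2, Theorem 2], [3, Theorem 11]. It shows that the optimal value is a Lipschitz function of the costs, using Cauchy–Schwarz pointwise, and then applies Jensen's inequality. That result concerns perfect information and measures the radius from the origin, but it gives the theorem of [1] once the feasible set is translated and the costs are replaced by their estimates. The covariance bound that forms our first step also appears in [3, Corollary 4], where it is kept separate from the radius bound. We observe that, after centering, the covariance bound gives the radius bound directly. This removes the Lipschitz lemma and Jensen's inequality.

Since Aldridge's argument is already short, the gain in length over it is modest. The omitted steps, however, are the ones that lose the Gaussian constant. Both earlier proofs pass through the mean norm of the centered estimate, which is too large to give the factor $\sqrt{2/\pi}$ of [1, Theorem 3]. Our argument gives that factor.

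The tools themselves are classical. Cauchy–Schwarz bounds for order statistics, which correspond to parallel edges, appear in [4]. Edge-by-edge bounds for random combinatorial problems are developed in [5] and [6]. The largest correlation between a normal and a binary variable is computed in [7], and [8] identifies the squared outer radius of a compact set with the largest variance it supports. We reprove what we need from [7] and [8], and neither is used for the main theorem.

Section II fixes the model. Section III proves the main theorem and shows that it is sharp. Section IV treats the Gaussian bounds of [1, Theorems 2 and 3], and Section V gives the examples that explain our corrections. Section VI concludes.

## II. Definitions, Notation, and Formulation

### A. Graphs

Let $G=(V,E)$ be a finite directed acyclic graph, with parallel edges allowed, that has a path from $s$ to $t$. We identify each such path with its 0–1 incidence vector. Let $P\subset\{0,1\}^{|E|}$ be the set of these vectors, and let $\mathcal{P}$ be its convex hull. The smallest Euclidean ball containing $\mathcal{P}$ has radius $r_o^*$ and center $c_o^*$.

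### B. Partial Information in Shortest Path Optimization

The edge weights form an integrable random vector $W$ with mean $\mu$. The agent observes $Y$ and forms the estimate $\hat{W}=\mathrm{E}[W|Y]$. For a random vector $U$, write $\mathrm{VAR}[U]=\mathrm{E}\|U-\mathrm{E}[U]\|^2$.

With the distribution of $W$ fixed, let $\Gamma(C)$ be the set of joint distributions $p_{WY}$ for which $\mathrm{VAR}[\hat{W}]\le C$. Following [1], define

$$J(p_{WY})=\mathrm{E}\Big[\min_{p\in P}p^T\hat{W}\Big],\qquad J(C)=\inf_{p_{WY}\in\Gamma(C)}J(p_{WY}).$$

Zero capacity forces $\hat{W}=\mu$, so $J(0)=\min_{p\in P}p^T\mu$.

Let $X$ be the path that the agent takes: the first minimizer of $p^T\hat{W}$ in a fixed ordering of the finite set $P$. Let $D=\mu-\hat{W}$. For every $p_{WY}\in\Gamma(C)$, the definitions give

$$J(p_{WY})=\mathrm{E}[X^T\hat{W}],\qquad \mathrm{E}[D]=0,\qquad \mathrm{E}\|D\|^2\le C.$$

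## III. Analytic Performance Bounds

### A. The Radius Bound

We begin with the main theorem.

*Theorem 1 ([1, Theorem 1]):* For every $C\ge0$, $\;J(C)\ge J(0)-r_o^*\sqrt{C}$.

*Proof:* Fix $p_{WY}\in\Gamma(C)$. Since $J(0)\le X^T\mu$ and $\mathrm{E}[D]=0$, every constant vector $c$ satisfies

$$J(0)-J(p_{WY})\;\le\;\mathrm{E}[X^TD]\;=\;\mathrm{E}[(X-c)^TD].\tag{1}$$

Take $c=c_o^*$. By Cauchy–Schwarz, the right side is at most $\sqrt{\mathrm{E}\|X-c_o^*\|^2\;\mathrm{E}\|D\|^2}\le r_o^*\sqrt{C}$. ■

*Corollary 1 ([1, Corollary 1]):* $J(C)\ge J(0)-\frac12\sqrt{|E|}\sqrt{C}$.

*Proof:* Every 0–1 vector is at distance $\frac12\sqrt{|E|}$ from $(\frac12,\ldots,\frac12)$, so $r_o^*\le\frac12\sqrt{|E|}$. ■

### B. Tightness

Cauchy–Schwarz is exact when $D$ is a positive multiple of $X-c$. This suggests how to attain the bound.

*Proposition 1:* Fix any graph $G$ as above, any $C\ge0$, and any $\mu$ under which all paths have the same mean length. Then some $W$ with mean $\mu$ satisfies $J(C)=J(0)-r_o^*\sqrt{C}$.

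*Proof:* If $r_o^*=0$, take $W=\mu$. Otherwise, let $q$ maximize $v(q)=\sum_e q_e(1-q_e)$ over $\mathcal{P}$. For each $p\in P$, the identity $p_e^2=p_e$ and first-order optimality of $q$ give

$$\|p-q\|^2=v(q)+(\mathbf{1}-2q)^T(p-q)\le v(q).$$

Hence $v(q)\ge(r_o^*)^2>0$. Let $U$ be a random path with mean $q$, so that $\mathrm{VAR}[U]=v(q)$. Set

$$Y=W=\mu-\sqrt{C/v(q)}\,(U-q).$$

Then $\mathrm{VAR}[\hat{W}]=C$, and

$$J(C)\le\mathrm{E}[U^TW]=J(0)-\sqrt{C\,v(q)}\le J(0)-r_o^*\sqrt{C}.$$

Theorem 1 supplies the reverse inequality. ■

*Remark 1:* A chain of pairs of parallel edges has two paths at distance $\sqrt{|E|}$, so its radius is $\frac12\sqrt{|E|}$. The constant in Corollary 1 is therefore optimal.

*Remark 2:* The moment relaxation [1, (8)] minimizes $\mathrm{E}[\min_p p^T\hat{W}]$ over all random vectors $\hat W$ with mean $\mu$, $\mathrm{VAR}[\hat{W}]\le C$, and $\mathrm{VAR}[\hat{W}_e]\le\mathrm{VAR}[W_e]$. If $C\le\min_e\mathrm{VAR}[W_e]$, the last constraints are redundant. If also $\mu=0$, then Theorem 1 and the construction above show that its value is $-r_o^*\sqrt{C}$. This proves the coincidence observed numerically in [1, Remark 8].

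## IV. Performance Bounds in the Gaussian Case

In the Gaussian model of [1], $W\sim N(\mu,\Lambda_W)$ with $\Lambda_W\succ0$, and $\hat{W}\sim N(\mu,\Lambda)$. The agent selects $\Lambda$ from

$$\Gamma_G(C)=\{\Lambda \mid 0\preceq\Lambda\preceq\Lambda_W,\ \mathrm{Tr}(\Lambda)\le C\},$$

and $J_G(C)$ is its best performance.

Let $\mathcal{S}$ be the span of the differences of paths, and let $H$ be the orthogonal projection onto $\mathcal{S}$. Let $r_i^*$ and $c_i^*$ be the radius and center of a largest ball in $\mathcal{P}$ relative to its affine hull, with $r_i^*=0$ if there is only one path. Thus $c_i^*+u\in\mathcal{P}$ whenever $u\in\mathcal{S}$ and $\|u\|\le r_i^*$. Throughout this section, $K$ is a constant with $p^T\mu\le K$ for all $p\in P$.

### A. Bounds for Information Optimization

Let $F(\Lambda)$ be the mean norm of a $N(0,\Lambda)$ vector, and let $\mathcal{L}=\{\Lambda\in\Gamma_G(C)\mid H\Lambda=\Lambda\}$. Define

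$$M=\max_{\Lambda\in\mathcal{L}}F(\Lambda),\qquad \overline{M}=\max_{\Lambda\in\Gamma_G(C)}F(H\Lambda H).$$

Theorem 2 of [1] asserts that $J(0)-r_o^*M\le J_G(C)\le K-r_i^*M$. Its lower bound is false in general (Example 1), so we correct it. The upper bound is unchanged.

*Theorem 2:* In the Gaussian model, for every $C\ge0$,

$$J(0)-r_o^*\overline{M}\le J_G(C)\le K-r_i^*M.$$

Moreover, $\overline{M}=M$ if $C\le\lambda_{\min}(\Lambda_W)$ or if $H\Lambda_W=\Lambda_WH$. The latter holds for independent weights of equal variance.

*Proof:* We start with the lower bound. Fix $\Lambda\in\Gamma_G(C)$ and a path $p_0$, and take $c=p_0+H(c_o^*-p_0)$ in (1). Since $X-p_0\in\mathcal{S}$, we have $X-c=H(X-c_o^*)$. Therefore,

$$\mathrm{E}[(X-c)^TD]=\mathrm{E}[(X-c_o^*)^THD]\le r_o^*\,\mathrm{E}\|HD\|=r_o^*F(H\Lambda H)\le r_o^*\overline{M}.$$

For the upper bound, choose $\Lambda\in\mathcal{L}$ with $F(\Lambda)=M$. Then $D\in\mathcal{S}$ almost surely, so $x=c_i^*+r_i^*D/\|D\|$ lies in $\mathcal{P}$ (set $x=c_i^*$ if $D=0$). Hence

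$$\min_{p\in P}p^T\hat{W}\le x^T\mu-x^TD\le K-(c_i^*)^TD-r_i^*\|D\|.$$

Taking expectations gives the bound.

Finally, $H\Lambda H=\Lambda$ on $\mathcal{L}$, so $M\le\overline{M}$. Conversely, let $\Lambda\in\Gamma_G(C)$. The matrix $\Lambda'=H\Lambda H$ is positive semidefinite, has trace at most $C$, and satisfies $H\Lambda'=\Lambda'$. If $C\le\lambda_{\min}(\Lambda_W)$, then $\Lambda'\preceq CI\preceq\Lambda_W$. If $H$ and $\Lambda_W$ commute, then

$$\Lambda'\preceq H\Lambda_WH=\Lambda_W-(I-H)\Lambda_W(I-H)\preceq\Lambda_W.$$

In either case $\Lambda'\in\mathcal{L}$, so $\overline{M}\le M$. ■

### B. Analytic Bounds

To sharpen Theorem 1, we need a known scalar fact [7]. The comparison of a square with a disk in its proof is a classical device; compare [9].

*Lemma 1:* If $B\in\{0,1\}$ and $Z\sim N(0,1)$ have any joint distribution, then $\mathrm{E}[BZ]\le\sqrt{2/\pi}\,\sqrt{\mathrm{VAR}[B]}$.

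*Proof:* Let $q=\mathrm{E}[B]$. The claim is trivial if $q\in\{0,1\}$. Otherwise, choose $a$ with $\Pr(Z>a)=q$, and let $B'$ be the indicator of $Z>a$. Since $(B'-B)(Z-a)\ge0$ and $\mathrm{E}[B'-B]=0$,

$$\mathrm{E}[BZ]\le\mathrm{E}[B'Z]=e^{-a^2/2}/\sqrt{2\pi}.$$

The square $[-|a|,|a|]^2$ lies in the centered disk of radius $\sqrt2\,|a|$. Comparing their standard Gaussian measures gives $(1-2q)^2\le1-e^{-a^2}$. Thus $e^{-a^2/2}\le2\sqrt{q(1-q)}$, and the claim follows. ■

The next theorem contains [1, Theorem 3], where both bounds are stated only for small $C$.

*Theorem 3:* In the Gaussian model, for every $C\ge0$,

$$J_G(C)\ge J(0)-r_o^*\sqrt{2/\pi}\,\sqrt{C}.$$

If $Cuu^T\preceq\Lambda_W$ for some unit vector $u\in\mathcal{S}$, or if $C\le\lambda_{\min}(\Lambda_W)$, then also

$$J_G(C)\le K-r_i^*\sqrt{2/\pi}\,\sqrt{C}.$$

*Proof:* Fix $\Lambda\in\Gamma_G(C)$. Each $X_e$ is binary and $D_e\sim N(0,\Lambda_{ee})$. By (1), Lemma 1, and Cauchy–Schwarz,

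$$\begin{aligned}J(0)-J(p_{WY})\le\sum_e\mathrm{E}[X_eD_e]&\le\sqrt{2/\pi}\sum_e\sqrt{\mathrm{VAR}[X_e]\,\Lambda_{ee}}\\&\le\sqrt{2/\pi}\,\sqrt{\mathrm{VAR}[X]}\,\sqrt{C}.\end{aligned}$$

The lower bound follows because $\mathrm{VAR}[X]\le\mathrm{E}\|X-c_o^*\|^2\le(r_o^*)^2$.

The upper bound is trivial if there is only one path. Otherwise, either hypothesis provides a unit vector $u\in\mathcal{S}$ with $Cuu^T\in\mathcal{L}$. Then $M\ge F(Cuu^T)=\sqrt{2C/\pi}$, and Theorem 2 applies. ■

*Remark 3:* For two parallel edges, $r_i^*=r_o^*=1/\sqrt2$. With $\mu=0$, $K=0$, and small $C$, the two bounds coincide, so the factor $\sqrt{2/\pi}$ is optimal.

## V. Examples

The first example shows that Theorem 2 of [1] needs correction. The second shows that Theorem 3 of [1] needs a new proof.

*Example 1:* Take two parallel edges with $\mu=0$, $\Lambda_W=\mathrm{diag}(1,\frac1{16})$, and $C=1$. Every member of $\mathcal{L}$ has the form $\tau uu^T$ with $u=(1,-1)^T/\sqrt2$. Its second diagonal entry forces $\tau\le\frac18$, so

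$$J(0)-r_o^*M\ge-\frac1{\sqrt2}\sqrt{\frac18}\sqrt{\frac2\pi}=-\frac1{2\sqrt{2\pi}}.$$

However, $\Lambda=\mathrm{diag}(1,0)$ is feasible. With $Z\sim N(0,1)$, it gives

$$J_G(1)\le\mathrm{E}[\min\{Z,0\}]=-\frac1{\sqrt{2\pi}}<J(0)-r_o^*M.$$

The printed lower bound therefore fails. The cause is that projecting $\Lambda$, as in [1, Lemma 3], can violate the constraint $\Lambda\preceq\Lambda_W$.

*Example 2:* Theorem 3 of [1] is deduced from Lemma 4 of that paper, which asserts that $\overline{M}=\sqrt{2C/\pi}$ for small $C$. Suppose that $\dim\mathcal{S}\ge2$, as for three parallel edges, and let $\Pi$ be the orthogonal projection onto a plane in $\mathcal{S}$. For $0<C\le\lambda_{\min}(\Lambda_W)$, the matrix $\Lambda=(C/2)\Pi$ belongs to $\mathcal{L}$. A standard planar Gaussian vector has mean norm $\sqrt{\pi/2}$, so

$$\mathrm{E}\|HD\|=\mathrm{E}\|D\|=\tfrac12\sqrt{\pi C}>\sqrt{2C/\pi}.$$

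The lemma is thus false. It also follows that bounding the saving by $r_o^*\,\mathrm{E}\|D\|$ or $r_o^*\,\mathrm{E}\|HD\|$, as the arguments of [1]–[3] do, cannot yield the lower bound in Theorem 3.

## VI. Conclusion and Future Work

The radius bound of Rinehart and Dahleh follows from centering the chosen path and applying Cauchy–Schwarz once. The same inequality (1) gives their analytic Gaussian lower bound at every capacity, as well as a corrected lower bound for Gaussian information optimization.

The proof of Theorem 1 applies to any finite set of decisions with a linear cost, and the remaining proofs apply to any set of 0–1 decisions. We have not determined the best Gaussian constant for each individual graph, which Theorem 3 only brackets.
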